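\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On nondeterministic semantic $c$-OBDDs for CNFs of bounded treewidth: a short proof of the lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Razgon proved that for every fixed $p \geq 3$ there are {\sc cnf}s with $n$ variables and primal treewidth
at most $p$ whose nondeterministic semantic $c$-{\sc obdd}s have size $\Omega(n^{p/(8c-4)})$.
We give a short, self-contained proof of this theorem. Its main step slides a path of $2p$ vertices
along a two-coloured tree until exactly half of the path is black.
The proof works for every fixed $p \geq 2$ and $c \geq 1$, and it raises the exponent to $p/((2c-1)\log_2 3)$.
A variation recovers Razgon's lower bound for his original formulas.
\end{abstract}

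\section{Introduction}
Ordered binary decision diagrams ({\sc obdd}s) are a standard representation of Boolean functions in
verification and knowledge compilation. A {\sc cnf} with $n$ variables whose primal graph has treewidth $p$
has an {\sc obdd} of size $n^{O(p)}$ \cite{FPV}, and a sentential decision diagram ({\sc sdd}) of size
$O(2^p n)$ \cite{SDD}. Razgon \cite{KR14} showed that for {\sc obdd}s the degree of the polynomial has to grow with $p$.

In \cite{Raz17} he extended this to nondeterministic semantic $c$-{\sc obdd}s ($c$-{\sc nsobdd}s).
These are nondeterministic branching programs whose consistent paths make at most $c$ passes over
one fixed order of the variables. His main theorem gives, for each $p \geq 3$, infinitely many {\sc cnf}s
of treewidth at most $p$ that need $c$-{\sc nsobdd}s of size at least
\[
\left(\frac{n}{3p^2}\right)^{p/(8c-4)}.
\]

We give a simpler proof of this theorem. As in \cite{Raz17}, the {\sc cnf} is built from a graph,
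and the main task is to find, for any order of the vertices, a large matching between a prefix
(the black vertices) and the rest (the white vertices). In \cite{Raz17} the graph is a binary tree of cliques,
and the matching is imported from \cite{KR14}. There it takes two inductions. The first, with a case analysis,
finds a matching in any two-coloured tree of cliques with enough vertices of each colour
\cite[Lemma 4]{KR14}. The second accumulates these matchings over the levels of the tree \cite[Lemma 2]{KR14}.

We choose a graph for which the first induction is not needed. Take a subdivided ternary tree and join each
vertex to its $p$ nearest ancestors. If a downward path has $p$ black and $p$ white vertices, then its $i$th
black vertex is adjacent to its $i$th white vertex, so the matching is explicit. To find such a path,
we slide a path that is at least half black towards one that is at most half black.

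The new graph also gives a better bound. The exponent becomes $p/((2c-1)\log_2 3)$, about $2.52$ times
that of \cite{Raz17}, and for $c=1$ the coefficient of $p$ is optimal. The separation from {\sc sdd}s
proved in \cite{Raz17} follows as well. Since the original formulas are used in later work,
for example \cite{KM}, we also give a short proof of Razgon's bound for them.
The comparison of matching width with pathwidth in \cite{Raz17} is a separate result, which we neither use nor reprove.

We now describe the related work and what we take from it. The encoding of a graph as a {\sc cnf} and the use of
matching width come from \cite{KR14}. The step from a matching to a size bound (Theorem \ref{splice})
is due to \cite{Raz17}. It is a fooling set argument for set disjointness \cite{KN}, and we only shorten its
presentation. Our choice of nested subtrees is a top-down form of the classical three-branch argument for the
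pathwidth of trees \cite{EST}, which also underlies \cite[Lemma 2]{KR14}. The sliding step is the usual discrete
intermediate value principle.

Products of a tree with a path are used in \cite{Raz16} and, with ternary trees, in \cite{RazPartial}.
Bounds in terms of pathwidth for all monotone {\sc cnf}s of bounded arity and degree appear in \cite{ACMS}.
The results of \cite{Raz16,ACMS} cover read-once programs that need not be ordered, but they lose factors
depending on the degree in the exponent. Groenland, Joret, Nadara and Walczak \cite[Theorem 5.1]{GJNW} obtain
graphs of treewidth $p$ and pathwidth at least $pr-1$ from a ternary tree with $r$ levels.
Together with the comparison in \cite{Raz17}, this gives matchings of size about $pr/2$.
We construct matchings of size $pr$ directly.

Section \ref{prelim} contains the definitions. Section \ref{main} introduces the formulas and states the
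lower bound and its consequences. Section \ref{proofs} completes the proof.
Section \ref{original}, on which nothing else depends, treats the formulas of \cite{Raz17}.

\section{Preliminaries} \label{prelim}
Logarithms are to base $2$ unless another base is shown, and $c$ is a positive integer.

A \emph{nondeterministic branching program} $Z$ is a directed acyclic graph with a single root and a single leaf,
in which an edge may carry a literal as its label. Its \emph{size} $|Z|$ is its number of nodes.
A root-leaf path \emph{accepts} an assignment if the assignment makes all its labels true.
The program \emph{computes} a formula if the assignments accepted by its paths are exactly the satisfying assignments.
A path is \emph{consistent} if it does not carry both a variable and its negation. In particular, accepting paths are consistent.

Following \cite{Raz17}, $Z$ is a \emph{$c$-{\sc nsobdd}} if its variables have a linear order such that
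every consistent root-leaf path is a concatenation of $c$ subpaths, each reading variables in strictly
increasing order. A subpath may have no edges. Nothing is required of inconsistent paths.

The \emph{primal graph} of a {\sc cnf} has the variables as vertices and joins those that share a clause.
A \emph{tree decomposition} of a graph assigns a set of vertices, called a \emph{bag}, to each node of a tree.
Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree.
The \emph{treewidth} is the least $p$ for which there is such a decomposition with bags of size at most $p+1$.
Requiring the tree to be a path gives the \emph{pathwidth}. The treewidth and pathwidth of a {\sc cnf} are those of its primal graph.

Given an order of the vertices of a graph $G$ and a prefix of this order, call the vertices in the prefix
\emph{black} and the others \emph{white}. A \emph{crossing matching} is a set of disjoint edges,
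each with one black and one white end. The \emph{matching width} $mw(G)$ is the largest $t$ such that
every order has a prefix with a crossing matching of size $t$.

Finally, $CNF(G)$ has a variable $X_v$ for each vertex $v$ and a variable $X_{uv}$ for each edge $uv$, and
\[
CNF(G)=\bigwedge_{uv \in E(G)} (X_u \vee X_{uv} \vee X_v).
\]

\section{Lower bound in terms of treewidth} \label{main}
Fix $p \geq 2$. We define rooted trees $U_1,U_2,\dots$, drawn with the root on top. Each $U_r$ begins with a path of $2p$
vertices going down from the root, called its \emph{stem}. The tree $U_1$ consists of the stem alone.
For $r>1$, the last vertex of the stem has three children. These are the roots of three copies of $U_{r-1}$,
called the \emph{branches} of $U_r$.

Let $G_{r,p}$ be the graph on the vertices of $U_r$ that joins each vertex to its ancestors at
distance $1,\dots,p$. Put $H_{r,p}=CNF(G_{r,p})$.

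\begin{lemma} \label{params}
For $p \geq 2$ and $r \geq 1$, the formula $H_{r,p}$ has treewidth $p$, and its number $n$ of variables satisfies
$3^r \leq n<p(p+1)3^r$.
\end{lemma}

{\bf Proof.}
Give each vertex $v$ of $U_r$ the bag containing $X_v$ and the variables of its ancestors at distance at most $p$.
For each edge $uv$ of $G_{r,p}$ with lower end $v$, attach to $v$ a new leaf with bag $\{X_u,X_{uv},X_v\}$.
This is a tree decomposition of the primal graph with bags of size at most $p+1$. The treewidth is not smaller than $p$,
because the first $p+1$ vertices of the stem form a clique.

The graph $G_{r,p}$ has $2p(1+3+\dots+3^{r-1})=p(3^r-1) \geq 3^r$ vertices, and each is the lower end of at most $p$ edges.
This gives the bounds on $n$.
$\blacksquare$

\medskip
The next theorem is proved in Section \ref{proofs}.

\begin{theorem} \label{tech}
For $p \geq 2$ and $r \geq 1$, every $c$-{\sc nsobdd} computing $H_{r,p}$ has size at least $2^{pr/(2c-1)}$.
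\end{theorem}

Expressing it in terms of $n$ gives the main theorem. The second bound below is that of \cite[Theorem 2]{Raz17}.

\begin{theorem} \label{twbound}
For each $p \geq 2$ there is an infinite sequence of {\sc cnf}s of treewidth $p$ such that, for every $c \geq 1$,
any $c$-{\sc nsobdd} $Z$ computing a member with $n$ variables satisfies
\[
|Z| \geq \left(\frac{n}{p(p+1)}\right)^{p/((2c-1)\log 3)}
\qquad\text{and}\qquad
|Z| \geq \left(\frac{n}{3p^2}\right)^{p/(8c-4)}.
\]
\end{theorem}

{\bf Proof.}
Take $H_{1,p},H_{2,p},\dots$. The bound of Theorem \ref{tech} equals both $(3^r)^{p/((2c-1)\log 3)}$ and
$(16^r)^{p/(8c-4)}$. By Lemma \ref{params}, $16^r>3^r>n/(p(p+1))>n/(3p^2)$.
$\blacksquare$

\medskip
As in \cite{Raz17}, letting the treewidth grow with $r$ separates the model from {\sc sdd}s.

\begin{theorem}
The formulas $H_{r,r}$, $r \geq 2$, have {\sc sdd}s of size $O(n^2)$, where $n$ is the number of variables.
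For each fixed $c$, they need $c$-{\sc nsobdd}s of size $n^{\Omega(\log n)}$.
\end{theorem}

{\bf Proof.}
Lemma \ref{params} gives $2^r \leq n$ and $r=\Theta(\log n)$. A {\sc cnf} of treewidth $r$ has an {\sc sdd} of size
$O(2^r n)$ \cite{SDD}, while Theorem \ref{tech} gives the lower bound $2^{r^2/(2c-1)}$.
$\blacksquare$

\medskip
{\bf Remark.}
An $n$-vertex graph of treewidth $p$ has pathwidth at most $(p+1)\log_3 n+1$ \cite[Theorem 1.2 and Section 2.2]{GJNW},
and a {\sc cnf} of pathwidth $q$ has an {\sc obdd} of size $O(2^q n)$ \cite{FPV}.
So every {\sc cnf} of treewidth $p$ has an {\sc obdd} of size $O(n^{1+(p+1)/\log 3})$.
For $c=1$, the coefficient $1/\log 3$ of $p$ in Theorem \ref{twbound} is therefore best possible.

\section{Lower bound in terms of matching width} \label{proofs}
Theorem \ref{tech} follows from the two statements below by taking $G=G_{r,p}$ and $t=pr$.

\begin{theorem} \label{windows}
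For $p \geq 2$ and $r \geq 1$, we have $mw(G_{r,p}) \geq pr$.
\end{theorem}

\begin{theorem}[Razgon \cite{Raz17}] \label{splice}
If $mw(G) \geq t$ and $Z$ is a $c$-{\sc nsobdd} computing $CNF(G)$, then $|Z|^{2c-1} \geq 2^t$.
\end{theorem}

\subsection{Proof of Theorem \ref{windows}}
Fix an order of the vertices. A \emph{window} is a downward path of $U_r$ with $2p$ vertices.
The \emph{median} $\mu(W)$ of a window $W$ is the length of the shortest prefix of the order that contains $p$ vertices of $W$.

\emph{Choosing the prefix.}
We select nested subtrees $A_r \supset \dots \supset A_1$, where $A_j$ is a copy of $U_j$ and $A_r=U_r$.
Given $A_j$ with $j>1$, let $W_j^-$ and $W_j^+$ be windows of $A_j$ with the smallest and the largest median.
A window meets at most one of the three branches of $A_j$, so some branch avoids both $W_j^-$ and $W_j^+$.
Let $A_{j-1}$ be such a branch.

The last tree $A_1$ is a single window. Colour the first $\mu(A_1)$ vertices of the order black and the others white.
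Call a window \emph{balanced} if it has exactly $p$ black vertices. Thus $A_1$ is balanced.

\emph{Sliding.}
Let $j>1$. Since $A_1$ is a window of $A_j$, we have $\mu(W_j^-) \leq \mu(A_1) \leq \mu(W_j^+)$.
Hence $W_j^-$ has at least $p$ black vertices and $W_j^+$ has at most $p$.
Slide a window, one vertex at a time, from $W_j^-$ up to the stem of $A_j$ and then down to $W_j^+$.
It never enters the branch $A_{j-1}$. Each move drops one vertex and adds one, so the number of black vertices
changes by at most one and at some moment equals $p$. Thus $A_j \setminus A_{j-1}$ contains a balanced window.
Counting $A_1$, we have $r$ disjoint balanced windows.

\emph{Matching.}
Number the vertices of a balanced window $1,\dots,2p$ from the top. Its $i$th black vertex from the top
is preceded by $i-1$ black vertices and at most $p$ white ones, so its number lies between $i$ and $i+p$.
The same holds for its $i$th white vertex. These two vertices are at distance at most $p$ on a downward path,
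so they are adjacent in $G_{r,p}$. Pairing them for $i=1,\dots,p$ in each of the $r$ windows gives a crossing matching of size $pr$.
$\blacksquare$

\subsection{Proof of Theorem \ref{splice}}
The variable order of $Z$ induces an order of the vertices of $G$. Since $mw(G) \geq t$, we can split the
variable order into a prefix $L$ and a suffix $R$ so that some matching $u_1v_1,\dots,u_tv_t$ has
$X_{u_i} \in L$ and $X_{v_i} \in R$ for all $i$.

For $I,J \subseteq \{1,\dots,t\}$, define the assignment $S(I,J)$ as follows.
The variable $X_{u_i}$ is true exactly when $i \in I$, the variable $X_{v_i}$ is true exactly when $i \notin J$,
each $X_{u_iv_i}$ is false, and all other variables are true. The clause of an edge outside the matching
is satisfied by its edge variable. The clause of $u_iv_i$ fails exactly when $i \in J \setminus I$. Hence
\begin{equation} \label{incl}
S(I,J) \text{ satisfies } CNF(G) \quad\Longleftrightarrow\quad J \subseteq I.
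\end{equation}

For each $I$, choose a path $P_I$ accepting $S(I,I)$. It is consistent, so it can be cut into $2c$ consecutive pieces,
possibly without edges, such that the odd pieces read only variables of $L$ and the even pieces only variables of $R$.
Record the sequence of $2c-1$ nodes at which it is cut.

Suppose that $I$ and $J$ have the same record. Then the odd pieces of $P_I$ and the even pieces of $P_J$
fit together into a root-leaf path. This path accepts $S(I,J)$, because $S(I,J)$ agrees with $S(I,I)$ on $L$ and with
$S(J,J)$ on $R$. So $J \subseteq I$ by \eqref{incl}, and $I \subseteq J$ by symmetry.
The $2^t$ sets therefore have distinct records, and there are at most $|Z|^{2c-1}$ records.
$\blacksquare$

\section{Lower bound for the original formulas} \label{original}
Let $T_r$ be the complete binary tree of height $r$, with $2^{r+1}-1$ nodes. The graph $CT_{r,k}$ has a
clique $K_v$ of $k$ vertices for each node $v$ of $T_r$, and all edges between $K_u$ and $K_v$ for each edge $uv$ of $T_r$.
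The formulas of \cite{KR14,Raz17} are $F_{r,k}=CNF(CT_{r,k})$. The following theorem is \cite[Lemma 2]{KR14}
together with \cite[Theorem 1]{Raz17}. In our proof, the edges of $T_r$ take the place of windows.

\begin{theorem}
For $r,k \geq 1$, we have $mw(CT_{r,k}) \geq rk/2$, and every $c$-{\sc nsobdd} computing $F_{r,k}$ has size at least $2^{rk/(4c-2)}$.
\end{theorem}

{\bf Proof.}
Fix an order of the vertices. The median $\mu(uv)$ of an edge of $T_r$ is the length of the shortest prefix
containing $k$ of the $2k$ vertices of $K_u \cup K_v$.

Put $s=\lceil r/2 \rceil$ and $A_s=T_r$. Given $A_j$ with $j>1$, take edges $e_j^-$ and $e_j^+$ of $A_j$ with the smallest and
the largest median. Each of them meets at most one of the four subtrees rooted at the grandchildren of the root of $A_j$.
Let $A_{j-1}$ be one of these subtrees that meets neither. The tree $A_1$ has height $1$ or $2$.
Choose an edge $xy$ of $A_1$, and colour the first $\mu(xy)$ vertices black and the others white.
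The clique $K_x \cup K_y$ has $k$ vertices of each colour, so it contains a crossing matching of size $k$.

Call a tree edge $uv$ \emph{dark} if $K_u \cup K_v$ has at least $k$ black vertices, and \emph{light} if it has at least $k$ white vertices.
Every edge is dark or light, or both. For $j>1$, the tree $A_j \setminus A_{j-1}$ contains the dark edge $e_j^-$ and the light edge $e_j^+$.
Being connected, it has a node $v$ incident to a dark edge $uv$ and a light edge $vw$ of this tree, where possibly $u=w$.

Let $K_v$ have $b$ black and $k-b$ white vertices. Then $K_u$ has at least $k-b$ black vertices and $K_w$ has at least $b$ white ones.
Match the white vertices of $K_v$ to black vertices of $K_u$, and the black vertices of $K_v$ to white vertices of $K_w$.
This is a crossing matching of size $k$ within the cliques of $A_j \setminus A_{j-1}$.

The $s$ matchings are vertex-disjoint, so $mw(CT_{r,k}) \geq sk \geq rk/2$. Theorem \ref{splice} gives the size bound.
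$\blacksquare$

\end{document}
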